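# The Number of Experts in Products of Scalar Kalman Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Product of Experts (PoE), several simple densities are multiplied and renormalized. Agakov (2000) analysed products of static Gaussian experts and proposed Kalman filters as experts for time series. We determine, up to constant factors, how many such experts are needed in the worst case.

The target is a scalar stationary Gaussian ARMA process of fixed order $n$, with a fixed invertible moving-average part and spectral condition number $\kappa$. Each expert has $k$ states, where $2\le k<n$, and may have correlated state and observation noise. Put $q=\lfloor k/2\rfloor$ and $L=\log(1/\varepsilon)$. For large $\kappa$ and small $\varepsilon$, the worst-case number of experts needed for relative spectral error $\varepsilon$ has order

$$\kappa L\quad(k=2,3),\qquad \kappa^{1/3}L\quad(k=4,5),\qquad \min\Big\{\kappa^{\frac1{2q-1}}L^{\frac{3q}{4q-2}},\ \kappa^{\frac2{q-2}}\Big\}\quad(k\ge6).$$

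The upper bound $\kappa^{2/(q-2)}$ assumes $n$ distinct moving-average roots. The other bounds do not. The lower bounds hold for a seasonal process, for which we also bound the number of experts needed for a given loss in log-likelihood.

# Chapter 1. Background

## 1.1 Introduction

The appeal of the PoE architecture (Hinton, 1999) is that each expert needs to enforce only some of the constraints on the data. This division of labour has a cost, because an expert also affects directions for which it is not responsible. Agakov (2000, Section 3.3) observed this for PPCA experts with equal noise variances. A single active expert cannot produce a strongly elongated density when the others contribute their noise terms, although a team of identical experts can.

The same thesis (Section 5.5) proposes products of Kalman filters for dynamic data. We ask how far this extension can go. A process of order $n$ is modeled exactly by one filter with $n$ states. If only smaller filters are available, how many must be multiplied together?

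Counting states suggests about $n/k$ experts with $k$ states each. The true number grows polynomially with the condition number of the target, even when $k=n-1$. Its dependence on the accuracy is also unusual: for $k\ge6$ it grows more slowly than $\log(1/\varepsilon)$.

## 1.2 Structure of the Paper

The rest of this chapter defines the model. Chapter 2 states the lower bound, and Chapter 3 gives a matching construction. Chapter 4 discusses earlier work and limitations. The proofs are in Appendices A–C.

## 1.3 Products of Kalman Filters

Consider the stationary scalar output $x_t$ of

$$\mathsf s_{t+1}=\mathsf A\mathsf s_t+\mathsf u_t,\qquad x_t=\mathsf c^T\mathsf s_t+v_t,\qquad \mathsf s_t\in\mathbb R^k .$$

Here $\mathsf A$ is stable, and the pairs $(\mathsf u_t,v_t)$ are i.i.d. centred Gaussian vectors whose two parts may be correlated. We require the spectral density to be positive on the unit circle $\mathbb T$, and call its reciprocal the *inverse spectrum*.

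These outputs are the stable invertible ARMA$(k,k)$ processes (Hannan and Deistler, 1988). By Fejér–Riesz factorization, their inverse spectra are exactly the following functions.

> A **$k$-state expert** is a rational function that is finite, positive and even on $\mathbb T$, with at most $k$ poles in the open unit disc.

Poles are counted with multiplicity, and *even* means $g(\bar z)=g(z)$ on $\mathbb T$.

On a cycle of $d$ time steps, an expert $g_i$ defines a Gaussian whose inverse covariance is circulant, with eigenvalues $g_i(e^{2\pi\mathrm ij/d})$. Inverse covariances add when Gaussians are multiplied. The **product** of $m$ experts is therefore the process with inverse spectrum

$$g=g_1+\dots+g_m .$$

Fix $n$ and a real polynomial $b$ of degree at most $n$ with no zeros in the closed unit disc. A **target** is an inverse spectrum $f=P/|b|^2$, where $P$ is a positive even trigonometric polynomial of degree at most $n$. It describes an ARMA process with moving-average polynomial $b$. We call $b$ **simple** if $z^nb(1/z)$ has $n$ distinct zeros, which is the generic case.

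The condition number of $f$ is $\kappa=\max_{\mathbb T}f/\min_{\mathbb T}f$. A product $g$ has **relative error** at most $\varepsilon$ if $|g/f-1|\le\varepsilon$ on $\mathbb T$. On every cycle, its inverse covariance then lies between $1-\varepsilon$ and $1+\varepsilon$ times that of the target.

## 1.4 Useful Notations

We write $\langle\cdot\rangle$ for the mean and $\|\cdot\|$ for the supremum norm on $\mathbb T$. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$, $n$ and $b$.

Throughout, $q=\lfloor k/2\rfloor$ and $L=\log(1/\varepsilon)$, with $L=\infty$ when $\varepsilon=0$. Define

$$\Phi_k(\kappa,\varepsilon)=\begin{cases}\kappa L,&q=1,\\ \kappa^{1/3}L,&q=2,\\ \min\big\{(\kappa L^{3q/2})^{1/(2q-1)},\ \kappa^{2/(q-2)}\big\},&q\ge3.\end{cases}$$

Both bounds will be derived from the auxiliary function

$$V(m,y)=\begin{cases}y,&q=1,\\ y^{3q/2}\,m^{1-q/2},&q\ge2.\end{cases}$$

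We identify a function on $\mathbb T$ with its rational extension. If it is real on $\mathbb T$, its poles are symmetric under $z\mapsto1/\bar z$. In particular, it is constant if it has no poles in the closed disc.

# Chapter 2. The Problem of Modeling Seasonal Data

## 2.1 Motivation

Let $n>k$. The seasonal process with autoregressive part $x_t-\alpha x_{t-n}$ has inverse spectrum

$$f_\alpha(z)=\frac{(1-\alpha z^n)(1-\alpha z^{-n})}{b(z)b(1/z)},\qquad \tfrac12\le\alpha<1 .$$

Put $\delta=(1-\alpha)^2$. Then $\kappa\asymp1/\delta$, and $f_\alpha\asymp\delta$ at the $n$-th roots of unity. Every expert in an accurate product must be small at all $n$ of these frequencies, but its numerator has degree only $k$.

To measure this conflict, set

$$Q_i(z)=\prod_p\frac{(z-p)(1-\bar pz)}{z},\qquad P_i=g_iQ_i,\qquad w_i=\langle P_i\rangle,\qquad W=\sum_{i=1}^mw_i,$$

where $p$ runs over the poles of $g_i$ in the disc. Then $P_i$ is a positive trigonometric polynomial of degree at most $k$, and $0<Q_i\le4^k$ on $\mathbb T$. Since $k<n$, the mean of $P_i$ equals its average over any $n$ equally spaced points. Hence, for every $\theta$,

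$$W\le\frac{4^k}{n}\sum_{j=1}^n g\big(e^{\mathrm i(\theta+2\pi j/n)}\big).\tag{2.1}$$

The seasonal frequencies thus impose a budget on the total weight $W$.

## 2.2 The Lower Bound

Accuracy at the other frequencies requires a minimum weight.

**Proposition 1.** *Let $2\le k<n$. There is $\eta_0>0$ such that every product $g$ of $m$ experts with $k$ states and $\langle|g-f_\alpha|\rangle\le\eta\le\eta_0$ satisfies*

$$W\gtrsim V\Big(m,\ \min\Big\{1,\frac{\log(1/\eta)}m\Big\}\Big).$$

Together with (2.1), this gives our first main result.

**Theorem 1.** *Let $2\le k<n$, and let $b$ be as in Section 1.3, not necessarily simple. There are $c,\varepsilon_0>0$ and $\alpha_0<1$ with the following property. For $\alpha_0\le\alpha<1$ and $0\le\varepsilon\le\varepsilon_0$, every product of $k$-state experts that models $f_\alpha$ with relative error at most $\varepsilon$ contains at least*

$$\boxed{c\,\Phi_k(\kappa,\varepsilon)}$$

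*experts, where $\kappa$ is the condition number of $f_\alpha$. If $\Phi_k$ is infinite, no such product exists. For $k=1<n$, no such product exists once $1-\alpha$ and $\varepsilon$ are small enough.*

The proofs are in Appendix A. They first show that accuracy on $\mathbb T$ forces $g$ to be large on much of a strip inside the disc, at depth about $\min\{1,L/m\}$. An expert of small weight can be large there only near its poles, and at most $q$ of these lie in the upper half of the disc.

## 2.3 Summary

The bound places no restriction on where the experts put their poles. The poles may be repeated, may approach $\mathbb T$, and may cancel between experts.

# Chapter 3. Teams of Kalman Filters

## 3.1 Motivation

A natural design gives each expert a narrow frequency band, with all poles on one ring at distance $y$ from $\mathbb T$. With $m$ experts the error is $e^{-\Omega(my)}$, while the tails of the bands add up to about $y^{2q-1}$. Keeping the tails below $1/\kappa$ leads to $\kappa^{1/(2q-1)}L$ experts.

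This matches Theorem 1 for $2\le k\le5$. For $k\ge6$ we use many rings, and arrange that the poles on all but the innermost ring cancel in the sum. The surviving poles then lie deeper in the disc for the same total weight.

## 3.2 The Upper Bound

**Proposition 2.** *Let $k\ge2$. There are $y_0,c,C>0$ with the following property. Let $f$ be a target with condition number $\kappa$, and suppose that*

$$0<y\le y_0,\qquad my\ge C,\qquad V(m,y)\le c/\kappa .$$

*(a) Some product of $O(m)$ experts with $k$ states has relative error $O(e^{-my/2})$.*

*(b) If also $k\ge6$, $y=y_0$ and $b$ is simple, some product of $O(m)$ such experts equals $f$.*

**Theorem 2.** *Let $k\ge2$, let $f$ be any target with condition number $\kappa$, and let $0\le\varepsilon\le1/2$ be such that $\Phi_k(\kappa,\varepsilon)$ is finite. If $k\ge6$ and $L>\kappa^{2/(q-2)}$, assume that $b$ is simple. Then relative error at most $\varepsilon$ is attained by a product of at most*

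$$\boxed{C\,\Phi_k(\kappa,\varepsilon)}$$

*experts with $k$ states.*

The construction is given in Appendix B.

## 3.3 Loss in Log-Likelihood

The expected loss in log-likelihood per time step is the Kullback–Leibler rate

$$D(f,g)=\tfrac12\big\langle g/f-1-\log(g/f)\big\rangle .$$

This measure tolerates large errors on narrow frequency bands. For seasonal targets, the effect is to replace $\kappa$ by a smaller quantity.

**Corollary 3.** *Let $2\le k<n$, and suppose that $k\le5$ or that $b$ is simple. For sufficiently small $1-\alpha>0$ and $\varepsilon>0$, the least number of $k$-state experts in a product with $D(f_\alpha,g)\le\varepsilon$ has order*

$$\Phi_k(\kappa_\varepsilon,\varepsilon),\qquad \kappa_\varepsilon=\frac1{(1-\alpha)(1-\alpha+\varepsilon)} .$$

*The lower bound holds for every $b$.*

The proof is in Appendix C. For example, consider the monthly process $x_t=\alpha x_{t-12}+v_t$, with $\varepsilon$ small and $1-\alpha\le\varepsilon$. It needs order $L/(\varepsilon(1-\alpha))$ two-state experts.

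## 3.4 Summary

Under the stated assumptions, the two theorems agree up to constant factors, jointly in $\kappa$ and $\varepsilon$. The first cases are as follows.

| States per expert ($k<n$) | Worst-case number of experts |
|---|---|
| 1 | no finite number |
| 2, 3 | $\kappa L$ |
| 4, 5 | $\kappa^{1/3}L$ |
| 6, 7 | $\min\{\kappa^{1/5}L^{9/10},\ \kappa^2\}$ |
| 8, 9 | $\min\{\kappa^{1/7}L^{6/7},\ \kappa\}$ |

# Chapter 4. Conclusions

## 4.1 This Work in the Context of Previous Studies

The question comes from Agakov (2000). Williams, Agakov and Felderhof (2001) gave a PoE construction for an AR(1) process.

The reciprocal of a $k$-state expert is again one. Theorems 1 and 2 therefore also apply to *sums* of independent $k$-state processes, with spectra in place of inverse spectra and with the autoregressive and moving-average parts exchanged. Such sums were studied by Granger and Morris (1976). Hillmer and Tiao (1982) split a spectrum by partial fractions, and the resulting components cannot always be made nonnegative. Sums of low-order components also underlie the kernels of Foreman-Mackey et al. (2017). Loper et al. (2020) prove a density theorem for state-space kernels, without rates. We know of no published matching bounds, in terms of conditioning and accuracy, on the number of positive components of bounded order.

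Several ingredients are borrowed.

- Continuing a bound into the disc with a Blaschke product is classical, as is the weak-type inequality used for $q=2$ (Stein, 1970).
- Local interpolation of the Cauchy kernel follows the idea of fast multipole methods (Greengard and Rokhlin, 1987).
- The change of behaviour at three poles was suggested by Hindmarsh's theorem (1968) that positivity of $3\times3$ Pick matrices forces analyticity. That theorem is not used in the proofs.

## 4.2 Results

Products of small Kalman filters can approximate every target considered here, provided that each filter has at least two states. Seasonal processes are the hardest targets, up to constant factors. The cost comes from requiring every expert to be a density. If $b$ is simple and positivity is dropped, partial fractions express $f$ as a sum of at most $n$ terms of order at most two.

## 4.3 Assumptions and Limitations

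The processes are scalar and stationary. The constants depend on $k$, $n$ and $b$, and we have not estimated them.

The construction allows correlated state and observation noise. The lower bounds also cover the smaller class of filters with independent noises.

Exact representation needs some condition on $b$. For $b=1$, the function $f_\alpha$ has a pole of order $n>k$ at the origin, which no sum of $k$-state experts has. When $b$ is not simple, $k\ge6$ and $L>\kappa^{2/(q-2)}$, we do not determine the order.

## 4.4 Future Work

It would be useful to find the dependence on $n$ and to treat vector observations. It is also open whether likelihood-based training finds the pole cancellations used in Chapter 3.

# Appendix A. Derivation of the Lower Bound

Let $I=[\pi/(2n),\pi/n]$, and define

$$\Omega=\{re^{\mathrm i\theta}:\ 1-2y\le r\le1-y,\ \theta\in I\}.$$

Its area has order $y$. We take $y\le y_1$, where the constant $y_1$ is so small that the $y/2$-neighbourhood $\Omega^+$ of $\Omega$ lies in $\{|z|\ge1/2,\ \operatorname{Im}z\ge c\}$.

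On $\Omega$ we have $\operatorname{Re}z^{\pm n}\le0$, so $|1-\alpha z^{\pm n}|\ge1$. Hence $|f_\alpha|\ge2c_0$ on $\Omega$, for a constant $c_0>0$.

## A.1 Continuation into the Disc

**Lemma A.1.** *There are $c_1,\eta_0>0$ such that, if $\langle|g-f_\alpha|\rangle\le\eta\le\eta_0$ and*

$$y=\min\{y_1,\ c_1\log(1/\eta)/m\},$$

*then $|g|\ge c_0$ on at least half of the area of $\Omega$.*

□ The case $\eta=0$ is immediate. Otherwise, let $B$ be the Blaschke product whose zeros are the poles of $E=g-f_\alpha$ in the disc. It has at most $km+n$ factors.

Fix $r\in[1-2y,1-y]$. The function $EB$ is analytic on the closed disc, so the mean of $|EB|$ over $|z|=r$ is at most $\eta$. By Jensen's formula, the mean of the nonnegative function $\log(1/|B|)$ over that circle is at most $(km+n)\log(1/r)\lesssim my$.

Apply Markov's inequality to both functions. Outside a set of angles of length $|I|/2$, we obtain

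$$|E(re^{\mathrm i\theta})|\le C\eta\,e^{Cmy}.$$

For small $c_1$ this is at most $C\sqrt\eta$, which is at most $c_0$ for small $\eta_0$. Integrating over $r$ completes the proof. ■

## A.2 The Size of a Single Expert

The poles of $g_i$ are symmetric under conjugation, so at most $q$ of them lie in the open upper half of the disc. Call these $p_{i1},\dots,p_{iq}$, padding the list with zeros if necessary. Put

$$J(z,p)=\frac1{|z-p|\max\{y,|z-p|\}} .$$

We claim that

$$|g_i(z)|\lesssim w_i\prod_{j=1}^qJ(z,p_{ij}),\qquad z\in\Omega^+.\tag{A.1}$$

Indeed, $P_i\ge0$ on $\mathbb T$, so its Fourier coefficients have modulus at most $w_i$. Thus $|P_i|\lesssim w_i$ on $\Omega^+$. For $z\in\Omega^+$ and $|p|<1$,

$$|1-\bar pz|\ge\max\{y/2,\ |z-p|\}.$$

This bounds from below the factors of $Q_i$ that belong to the listed poles. The other poles are at distance at least $c$ from $z$, so their factors are bounded below by a constant. Padding is harmless because $J\ge1/4$. This proves (A.1).

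We also have, uniformly in $p$,

$$\iint_\Omega J(z,p)\,dA\lesssim1.\tag{A.2}$$

The region $|z-p|\le y$ contributes at most $2\pi$. For $j\ge0$, the part of $\Omega$ with $2^jy<|z-p|\le2^{j+1}y$ has area $O(2^jy^2)$, and so contributes $O(2^{-j})$.

## A.3 Proof of Proposition 1

□ Choose $y$ as in Lemma A.1. Since $V$ is a power function of $y$, it suffices to show that $W\gtrsim V(m,y)$.

**Case 1: $q=1$.** Lemma A.1, (A.1) and (A.2) give

$$y\lesssim\iint_\Omega|g|\,dA\lesssim W .$$

**Case 2: $q\ge3$.** Remove from $\Omega$ the discs of radius $s=c\sqrt{y/m}$ centred at the points $p_{ij}$, and call the remainder $\Omega'$. For small $c$, the discs cover at most a quarter of the area of $\Omega$. By (A.1),

$$|g_i(z)|\lesssim w_iy^{-q}\sum_j|z-p_{ij}|^{-q}.$$

Consequently

$$y\lesssim\iint_{\Omega'}|g|\,dA\lesssim Wy^{-q}s^{2-q},$$

which gives $W\gtrsim y^{3q/2}m^{1-q/2}$.

**Case 3: $q=2$.** The preceding argument would lose a logarithm. We use instead the Calderón–Zygmund weak-type inequality for the kernel $z^{-2}$ (Stein, 1970, Chapter II). For a complex measure $\nu$ with an integrable density and total variation $|\nu|$, it states that

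$$\operatorname{area}\Big\{z:\Big|\,\mathrm{p.v.}\!\int\frac{d\nu(\zeta)}{(z-\zeta)^2}\Big|>t\Big\}\le\frac{C|\nu|}{t}.\tag{A.3}$$

It also holds for finite measures supported on finitely many segments or points. To see this, convolve $\nu$ with a radial mollifier. By the mean value property, the integral is unchanged outside a small neighbourhood of the support. Then let the neighbourhood shrink.

Fix $i$, and write $p=p_{i1}$ and $p'=p_{i2}$. We find a number $\gamma_i$ with $|\gamma_i|\lesssim w_i/y^2$ such that, on $\Omega$,

$$\Big|g_i(z)-\frac{\gamma_i}{(z-p)(z-p')}\Big|\lesssim\frac{w_i}{y^2}\big(J(z,p)+J(z,p')\big).\tag{A.4}$$

Suppose first that no point of $\Omega$ is within $y/8$ of both $p$ and $p'$. At each point of $\Omega$, one factor in (A.1) is then $O(y^{-2})$, so we can take $\gamma_i=0$.

Otherwise, let $z_0\in\Omega$ be such a point. By (A.1), the function $U(z)=g_i(z)(z-p)(z-p')$ is analytic and $O(w_i/y^2)$ on $|z-z_0|<y/2$. Set $\gamma_i=U(p)$.

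- If $|z-z_0|\le y/4$, Cauchy's estimate gives $|U(z)-U(p)|\lesssim w_i|z-p|/y^3$. This yields (A.4).
- If $|z-z_0|>y/4$, both poles are at distance at least $y/8$ from $z$. Each of the two terms on the left of (A.4) then satisfies the bound separately.

Finally,

$$\frac1{(z-p)(z-p')}=\int_0^1\frac{dt}{(z-(1-t)p-tp')^2}.$$

Sum (A.4) over $i$ and use (A.2). This writes $g$ as a function of $L^1(\Omega)$ norm $O(W/y^2)$, plus an integral as in (A.3) with $|\nu|\lesssim W/y^2$. The subset of $\Omega$ on which $|g|\ge c_0$ therefore has area $O(W/y^2)$. Lemma A.1 gives $W\gtrsim y^3$. ■

## A.4 Proof of Theorem 1

□ Taking $\theta=0$ in (2.1) gives $W\lesssim1/\kappa$. Also $\langle|g-f_\alpha|\rangle\le C\varepsilon$. For small $\varepsilon_0$, Proposition 1 yields

$$V\big(m,\min\{1,L/m\}\big)\lesssim1/\kappa.\tag{A.5}$$

If $L\le m$, this says that $m\gtrsim\kappa L$ for $q=1$, and that $m^{2q-1}\gtrsim\kappa L^{3q/2}$ for $q\ge2$.

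If $L>m$, it says that $m\gtrsim\kappa^{2/(q-2)}$ for $q\ge3$. For $q=1,2$ it says that $\kappa\lesssim1$, which is excluded when $\alpha_0$ is close to 1.

In every possible case, $m\gtrsim\Phi_k(\kappa,\varepsilon)$.

For $k=1$, the product in (A.1) is empty, so $|g|\lesssim W\lesssim1/\kappa$ on $\Omega$. For large $\kappa$ this contradicts Lemma A.1. ■

# Appendix B. Construction of the Teams

## B.1 Bumps and Rings

A **bump** of weight $\lambda\ge0$ is a function on $\mathbb T$ of the form

$$\varphi(z)=\frac{\lambda}{\prod_{j=1}^q|z-z_j|^2}=\lambda\prod_{j=1}^q\frac z{(z-z_j)(1-\bar z_jz)},$$

where the *nodes* $z_j$ are distinct nonzero points of the open disc.

Let $H_p(z)=(z+p)/(z-p)$. On $\mathbb T$ we have

$$\varphi=\operatorname{Re}\sum_ja_jH_{z_j},\qquad a_j=\frac{\lambda}{\prod_{l\ne j}(1-z_l/z_j)\prod_l(1-\bar z_lz_j)},\qquad \sum_ja_j=\langle\varphi\rangle.\tag{B.1}$$

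The last identity is the residue theorem for $\varphi(z)/z$. The two sides of the first identity have the same residues $a_jz_j$ in the disc. They also have the same mean, since $\langle H_p\rangle=1$. They are therefore equal.

Define the **ring function**

$$\Psi^N_p(z)=\operatorname{Re}H_{p^N}(z^N),\qquad z\in\mathbb T.$$

The expansion $H_p(z)=1+2\sum_{l\ge1}(p/z)^l$ shows that

$$\frac1N\sum_{\omega^N=1}H_{\omega p}(z)=H_{p^N}(z^N).\tag{B.2}$$

**Lemma B.1.** *For $N\ge q$ and $1/2\le\rho<1$, the function $\Psi_\rho^N$ is a sum of $N$ bumps with nodes of modulus $\rho$ and total weight $O\big((1-\rho+1/N)^{2q-1}\big)$.*

□ Take a bump of mean 1 whose nodes are $q$ consecutive points $\rho e^{2\pi\mathrm ij/N}$. Put $t=1-\rho+1/N$. On an arc of length $t$, all distances to the nodes are $O(t)$. Hence the weight is $O(t^{2q-1})$.

By (B.1) and (B.2), the average of the $N$ rotations of this bump is $\Psi_\rho^N$. ■

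The next lemma moves a ring inwards by adding bumps.

**Lemma B.2.** *Let $q\ge3$. There is a constant $K\ge q$ with the following property. Suppose that $\rho\ge1/2$, $1-\rho\ge K^2/N$ and $|p|=\rho e^{-K/N}$. Then, for some $\beta\in[0,1]$,*

$$\Psi_p^N-(1-\beta)\Psi^N_\rho$$

*is a sum of $3N$ bumps of total weight $O\big(N^{1-q}(1-\rho)^q\big)$. Their nodes have modulus $\rho$ or $|p|$.*

□ Put $s=K/N$ and write $p=\rho e^{-s+\mathrm i\theta}$. Note that $s\le(1-\rho)/K$. Until $K$ is fixed, implied constants are independent of it.

For each of the three values

$$\tau=0,\quad\pm\tan\frac{2\pi}{3(q-1)},$$

choose $q-1$ consecutive points $z_l=\rho e^{\mathrm i\theta_l}$ of the ring $\{\rho e^{2\pi\mathrm ij/N}\}$ with $|\theta_l-\theta-\tau s|\le2\pi q/N$. Then

$$1-z_l/p=-s(1+\mathrm i\tau)\big(1+O(1/K)\big),$$

while $1-\bar z_lp$ and $1-|p|^2$ are both of the form $(1-\rho^2)(1+O(1/K))$.

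Consider the bump of weight $\lambda_\tau$ with nodes $p,z_1,\dots,z_{q-1}$. By (B.1), its coefficient at $p$ is

$$\frac{\lambda_\tau\,\big(1+O(1/K)\big)}{(-s)^{q-1}(1+\mathrm i\tau)^{q-1}(1-\rho^2)^q}.$$

The arguments of these three coefficients are spaced by $2\pi/3+O(1/K)$. For large $K$, we can therefore choose weights

$$0\le\lambda_\tau\lesssim s^{q-1}(1-\rho)^q$$

so that the three coefficients sum to exactly 1.

Let $\beta\ge0$ be the mean of the sum of the three bumps. All nodes are at distance at least $1-\rho$ from $\mathbb T$, and $\langle|z-p|^{-2}\rangle\le(1-\rho)^{-1}$. Hence

$$\beta\lesssim s^{q-1}(1-\rho)^q(1-\rho)^{1-2q}\le K^{1-q}.$$

Fix $K$ so large that $\beta\le1$.

By (B.1), the coefficients at the nodes of modulus $\rho$ sum to $\beta-1$. By (B.2), the average of the $N$ rotations of the three-bump sum is $\Psi_p^N+(\beta-1)\Psi_\rho^N$. ■

**Lemma B.3.** *Let $q\ge1$, $0<y\le1/2$ and $my\ge C$. There are an integer $M\in[m,2m]$ and a radius $\rho\in[1-y,1-y/2]$ such that $\Psi^M_\rho$ is a sum of $O(m)$ bumps of total weight $O(V(m,y))$. All nodes have modulus at least $1-y$.*

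□ For $q\le2$, apply Lemma B.1 with $N=M=m$ and $\rho=1-y$.

For $q\ge3$, put

$$N=\lceil\sqrt{m/y}\,\rceil,\qquad M=N\lceil m/N\rceil,\qquad\rho_t=(1-K^2/N)e^{-tK/N}.$$

For large $C$ we have $N\le m$ and $K^2/N<y/2$. Let $T$ be the first index with $\rho_T\le1-y/2$, and set $\rho=\rho_T$. Up to this index, consecutive radii differ by between $K/(4N)$ and $K/N$. Thus $1\le T\lesssim Ny$ and $\rho\ge1-y$.

Represent $\Psi^N_{\rho_0}$ by Lemma B.1. Apply Lemma B.2 successively to represent $\Psi^N_{\rho_1},\dots,\Psi^N_{\rho_{T-1}}$. At each step, the earlier bumps are multiplied by a number in $[0,1]$.

For the last step, apply Lemma B.2 to each point $p=\rho e^{2\pi\mathrm ij/M}$ with $0\le j<M/N$, and average the resulting identities. By (B.2), this expresses $\Psi_\rho^M$ as $3M$ new bumps plus $\Psi^N_{\rho_{T-1}}$ times a number in $[0,1]$.

The number of bumps is $O(NT+M)=O(m)$. Since $Ny\ge1$, their total weight is

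$$O\big(N^{1-2q}+TN^{1-q}y^q\big)=O\big(N^{2-q}y^{q+1}\big)=O\big(V(m,y)\big).\qquad■$$

## B.2 Proof of Proposition 2(a)

□ Call a rational function a *half-expert* if it is finite and real on $\mathbb T$ and has at most $q$ poles in the disc. If $e$ is a positive half-expert, then $\frac12(e(z)+e(1/z))$ is a $k$-state expert. Since $f$ is even, this symmetrization does not increase the relative error of a sum. It is therefore enough to construct positive half-experts.

Scale $f$ so that $\|f\|=1$. Then $\tilde f=f-1/(2\kappa)$ is positive on $\mathbb T$.

Fix $r\in(0,1)$ larger than the moduli of all zeros of $z^nb(1/z)$. The numerator of $f$ has bounded coefficients, so $\tilde f$ is analytic and $O(1)$ on $r\le|z|\le1$. Take $y_0\le(1-r)/2$. By Lemma B.3, write

$$\Psi=\Psi_\rho^M=\sum_l\varphi_l,$$

where $\varphi_l$ has weight $\lambda_l$. For $z\in\mathbb T$, define

$$R[\varphi](z)=2\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{\tilde f(\zeta)\varphi(\zeta)}{z-\zeta}\,d\zeta,\qquad e_l=\tilde f\varphi_l-R[\varphi_l].$$

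The integral is the sum of the principal parts of $\tilde f\varphi$ inside $|\zeta|=r$. The only poles of $e_l$ in the disc are therefore nodes of $\varphi_l$, and $e_l$ is a half-expert.

On $|\zeta|=r$ we have $|\varphi_l|\lesssim\lambda_l$. Since $\tilde f\varphi_l\ge0$ on $\mathbb T$, it follows that $e_l\ge-C\lambda_l$ there. Choose the constant $c$ of the proposition so small that $C\sum_l\lambda_l<1/(4\kappa)$. The constant term in

$$g=\sum_le_l+\frac1{2\kappa}\tag{B.3}$$

can then be distributed among the $e_l$ so that all of them become positive. By linearity,

$$g-f=\tilde f\,(\Psi-1)-R[\Psi].$$

With $\sigma=\rho^M\le e^{-my/2}$ and $u=z^M$, we have

$$\Psi=\frac{(1-\sigma^2)u}{(u-\sigma)(1-\sigma u)}=1+\frac\sigma{u-\sigma}+\frac{\sigma u}{1-\sigma u}.\tag{B.4}$$

Thus $\|\Psi-1\|\lesssim e^{-my/2}$. On $|\zeta|=r$ we have $|\Psi|\lesssim(r/\rho)^M\le e^{-c_2m}$, where $c_2=\log\frac{1+r}{2r}$. The relative error is consequently

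$$O\big(e^{-my/2}+\kappa e^{-c_2m}\big).$$

Finally, $my\ge1$ implies $V(m,y)\ge m^{1-2q}$, so $\kappa\lesssim m^{2q-1}$. If we also take $y_0\le c_2$, the second term is $O(e^{-my/2})$. ■

## B.3 Proof of Proposition 2(b)

□ Keep the function $g$ of (B.3), with $y=y_0$ and before symmetrization. We split the error $E=f-g$ into half-experts of small total norm.

**The principal part of the error.** Let $F$ be the sum of the principal parts of $E$ in the disc. Then $E=\langle E\rangle+2\operatorname{Re}F$ on $\mathbb T$, and $|\langle E\rangle|\lesssim e^{-cm}$ by part (a).

The function $F$ consists of the principal parts of $f$, minus those of $\tilde f\Psi$ at the $M$ points $p$ with $p^M=\sigma$. Since $b$ is simple, all these poles are simple. By (B.4), the residue of $\Psi$ at such a point $p$ is $p/M$. Hence

$$F(z)=\sum_p\frac{\mu_p}{z-p},\qquad\sum_p|\mu_p|\lesssim1,$$

with at most $M+n$ poles, all in $|z|\le1-y_0/2$.

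For $|z|\ge1-y_0/4$, the residue theorem gives

$$F(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1-y_0/3}\frac{\tilde f(1-\Psi)}{z-\zeta}\,d\zeta+\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\frac{\tilde f\Psi}{z-\zeta}\,d\zeta .$$

By (B.4), both integrands are exponentially small in $m$. Therefore

$$|F(z)|\lesssim e^{-cm},\qquad|z|\ge1-y_0/4.\tag{B.5}$$

**A grid.** Take a square grid of side $h=m^{-1/2}$. Keep the $O(m)$ closed squares that meet $|\zeta|\le1-y_0/4$. If the constant $C$ of the proposition is large, they lie in $|\zeta|\le1-y_0/8$.

The integral of $|F|$ over the unit disc is $O(\sum|\mu_p|)=O(1)$. By averaging over translations, we can place the grid so that it avoids the poles and the edges $\gamma$ of the kept squares satisfy

$$\sum_\gamma\int_\gamma|F|\,|d\zeta|\lesssim1/h.\tag{B.6}$$

In each square $S$, mark the $q-1$ points that divide its horizontal midline into $q$ equal parts. Let $\ell_v$ be the Lagrange basis polynomials for these points, and let $\pi_S$ be the monic polynomial that vanishes at them. Define

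$$K_S(z,\zeta)=\sum_{v\text{ marked in }S}\frac{\ell_v(\zeta)}{z-v},\qquad \Delta_S(z,\zeta)=\frac1{z-\zeta}-K_S(z,\zeta)=\frac{\pi_S(\zeta)}{\pi_S(z)(z-\zeta)}.$$

For $\zeta$ in $S$ or in an adjacent kept square, $\Delta_S(\cdot,\zeta)$ has at most $q$ poles and norm $O(h^{q-1})$.

Since $K_S$ is a polynomial in $\zeta$, the residue theorem gives, for $z\in\mathbb T$,

$$F(z)=\sum_S\sum_{p\in S}\mu_p\Delta_S(z,p)+\sum_S\frac1{2\pi\mathrm i}\oint_{\partial S}K_S(z,\zeta)F(\zeta)\,d\zeta .$$

We treat three kinds of terms.

1. The first sum has $O(m)$ terms, of total norm $O(h^{q-1})$.

2. An edge shared by kept squares $S$ and $S'$ contributes an integral of $(K_{S'}-K_S)F$. Interpolation at the marked points of $S'$ gives
$$K_{S'}(z,\zeta)-K_S(z,\zeta)=\sum_{v\text{ marked in }S'}\ell_v(\zeta)\,\Delta_S(z,v),$$
and $\ell_v=O(1)$ on the edge. The edge thus contributes $q-1$ functions with at most $q$ poles each. By (B.6), their total norm over all shared edges is $O(h^{q-2})$.

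3. An edge of only one kept square contributes one function with at most $q-1$ poles. Such an edge lies in the region of (B.5). The total norm of these terms is $O(me^{-cm})$.

Taking twice the real part on $\mathbb T$, we have written $E-\langle E\rangle$ as a sum of $O(m)$ half-experts. The sum of their norms and $|\langle E\rangle|$ is

$$O(m^{1-q/2})=O\big(V(m,y_0)\big).$$

For small $c$, this is less than $1/(4\kappa)$.

Now $f=\sum_le_l+E+1/(2\kappa)$. Half of the constant term makes the $e_l$ positive. The other half absorbs $\langle E\rangle$ and makes the new half-experts positive. Symmetrization leaves the sum equal to $f$. ■

## B.4 Proof of Theorem 2

□ Suppose first that $q\le2$ or $L\le\kappa^{2/(q-2)}$. Then $\Phi_k=\kappa L$ for $q=1$, and $\Phi_k=(\kappa L^{3q/2})^{1/(2q-1)}$ for $q\ge2$. In both cases $\Phi_k\ge L$.

Put $m=\lceil A\Phi_k\rceil$ and $y=A'L/m$. Choose the constant $A'$ so large that $my\ge C$ and the error bound in Proposition 2(a) is at most $\varepsilon$. Then choose $A$ so large that $y\le y_0$ and $V(m,y)\le c/\kappa$. Part (a) now applies.

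Otherwise $q\ge3$, $\Phi_k=\kappa^{2/(q-2)}$ and $b$ is simple. Part (b) applies with $y=y_0$ and $m=\lceil A\Phi_k\rceil$, for a large constant $A$. ■

# Appendix C. Derivation of the Log-Likelihood Bounds

We prove Corollary 3. Put $\psi(u)=u-1-\log u$, and note that $1/\kappa_\varepsilon=\delta+\varepsilon\sqrt\delta$.

□ **Lower bound.** The inequality $\psi(u)\ge(\sqrt u-1)^2$ gives

$$u\le2+2\psi(u),\qquad|u-1|\le\psi(u)+2\sqrt{\psi(u)}.$$

Suppose that $\langle\psi(g/f_\alpha)\rangle\le2\varepsilon$. The second inequality gives $\langle|g-f_\alpha|\rangle\lesssim\sqrt\varepsilon$.

Within angle $\sqrt\delta$ of an $n$-th root of unity we have $f_\alpha\lesssim\delta$, and hence $g\lesssim\delta\,(1+\psi(g/f_\alpha))$. Averaging (2.1) over $|\theta|\le\sqrt\delta$ yields

$$W\lesssim\delta+\varepsilon\sqrt\delta=1/\kappa_\varepsilon .$$

Proposition 1 now gives (A.5) with $\kappa_\varepsilon$ in place of $\kappa$. As in Section A.4, it follows that $m\gtrsim\Phi_k(\kappa_\varepsilon,\varepsilon)$.

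**Upper bound.** Let $t=c\,\varepsilon\sqrt\delta$. The function $f_\alpha+t$ is a target with condition number $O(\kappa_\varepsilon)$. By Theorem 2, it is modeled with relative error at most $\varepsilon$ by a product $g$ of $O(\Phi_k(\kappa_\varepsilon,\varepsilon))$ experts.

Write $g/f_\alpha=uv$, where $u=1+t/f_\alpha$ and $|v-1|\le\varepsilon\le1/2$. Then

$$\psi(uv)=\psi(u)+\psi(v)+(u-1)(v-1)\le2t/f_\alpha+\varepsilon^2 .$$

Since $\langle1/f_\alpha\rangle\le\|b\|^2/(1-\alpha^2)\lesssim\delta^{-1/2}$, we obtain $D(f_\alpha,g)\le\varepsilon$ for small $c$. ■
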